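# Unconstrained Parameterization of Stable LPV Input-Output Models beyond Quadratic Stability: Completeness and Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing unconstrained parameterizations of discrete-time linear parameter-varying (LPV) input-output (IO) models reach only the models that have a common quadratic Lyapunov function. In this paper, that restriction is removed for models with bounded, static coefficient functions and arbitrarily varying scheduling. For a scalar output, a closed-form analytic map with a size index $m$ is constructed that turns free parameters and a free function into a stable model. *Every* stable model is obtained for large enough $m$. For order $n$ and decay rate $1-\varepsilon$, the size $m=6n\,10^{\lceil 2/\varepsilon\rceil}$ suffices, so at fixed $\varepsilon$ the map has $O(n^2)$ parameters, as in the quadratic case. For $n\ge2$ and small $\varepsilon$, the Vapnik–Chervonenkis dimension of the resulting family of coefficient sets is optimal up to a constant in the exponent and a factor polynomial in $n$. A continuous version of the map, for which no size bound is given, generates all stable multivariable models with $\ell_2$ gain below a prescribed level.

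## I. Introduction

Identified models are used for simulation and control design, and a model of a stable system is expected to be stable itself. For LPV models this is hard to impose, because stability concerns all scheduling trajectories at once. Unconstrained parameterizations address this by making every parameter value correspond to a stable model, so that ordinary gradient-based optimization can be used. They are available for recurrent neural networks [1] and for LPV state-space models [2].

For IO models, Kon et al. [3] parameterized all *quadratically stable* (QS) models by means of a Riccati equation and a Cayley transformation. Their approach has since been extended to structured models [4] and to quadratically dissipative models [5]. These results rest on a quadratic Lyapunov or storage function. As pointed out in [3], stable systems that are not QS lie outside the model class. Section VII gives a second-order model with decay rate $0.8$ that is not even a limit of QS models.

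In stability *analysis*, this conservatism can be avoided. Stability is characterized by the joint spectral radius [6]–[8] and by the existence of a contractive polytope [9], [10]. Such polytopes can be sought by propagating vertices [11] or by optimizing a fixed number of them [12]. Two obstacles arise when this theory is used for parameterization. First, an IO model has a fixed shift structure, so most polytopes are not contractive for any choice of coefficients. Second, for general state-space models the number of vertices is exponential in the order, even at a fixed decay rate. It is also unbounded in fixed dimension as the decay rate approaches one [13].

The main contribution of this paper is an unconstrained parameterization of all LPV-IO models, with bounded static coefficient functions, that are stable under arbitrary scheduling. It has the same architecture as [3]: a free function of the scheduling is followed by a finitely parameterized transformation. The sub-contributions are as follows, where C1–C3 concern a scalar output.

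- **C1)** A proof that, at a fixed decay rate, stable IO models have contractive polytopes whose number of vertices is *linear* in the order (Section III).
- **C2)** A closed-form analytic transformation that generates only stable models, and generates each of them at an explicit size (Section IV).
- **C3)** A lower bound for every parameterization with this architecture, for order at least two and small stability margins. It matches C2 up to a constant in the exponent and a polynomial in the order (Section V).
- **C4)** An extension, without size bounds, to multivariable models and to strictly dissipative models whose storage function need not be quadratic. It covers gain bounds and passivity (Section VI).

*Notation.* The unit vectors are $e_i$, and $\operatorname{aco}\mathcal V=\operatorname{conv}(\mathcal V\cup-\mathcal V)$. For a matrix $V$ of full row rank, $\|x\|_V=\min\{\|h\|_1: Vh=x\}$. The unit ball of this norm is the set $\operatorname{aco}V$ generated by the columns of $V$. Induced matrix norms carry the same subscript.

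## II. Problem Formulation

The models under consideration are

$$
y_k=-\sum_{i=1}^{n}a_i(\rho_k)y_{k-i}+\sum_{i=0}^{n_b-1}b_i(\rho_k)u_{k-i},\tag{1}
$$

with $n,n_b\ge1$. The scheduling $\rho_k$ varies arbitrarily in a nonempty set $\mathbb P$, on which the coefficient functions are bounded. Until Section VI, $u_k$ and $y_k$ are scalar. The stability notion is that of [3].

**Definition 1.** Model (1) is *stable* if $y_k\to0$ for every initial condition, every scheduling signal and every input that is eventually zero.

Stability depends only on $K(\rho)=[a_1(\rho)\ \cdots\ a_n(\rho)]$, so the $b_i$ are already free. The main theorem of [3] represents the QS models as

$$
K(\rho)=T_\theta(Z(\rho)),\tag{2}
$$

where $Z$ is a transformed coefficient function, e.g., a neural network, and the range of $T_\theta$ is an ellipsoid determined by a finite-dimensional parameter $\theta$.

The aim here is to find maps $T_\theta$ such that (2) is stable for every $\theta$ and every $Z$, and such that every stable model is obtained. A second aim is to determine how complex such maps have to be.

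## III. Stable LPV-IO Models and Contractive Polytopes

This section shows that the shift structure of (1) leads to small stability certificates, which is Contribution C1.

### A. State-Space Representation and Stability Margin

For zero input, $x_k=[y_{k-1}\ \cdots\ y_{k-n}]^\top$ satisfies $x_{k+1}=A(K(\rho_k))x_k$, where

$$
A(K)=F-GK,\qquad F=\begin{bmatrix}0&0\\ I_{n-1}&0\end{bmatrix},\qquad G=e_1 .
$$

The pair $(A(K),G)$ is controllable for every $K$. The following facts are known; see [6], [7] and [8, Ch. 1].

**Lemma 2.** *Let $\mathcal A$ be a bounded set of square matrices, with joint spectral radius $r=\lim_k\sup_{A_i\in\mathcal A}\|A_k\cdots A_1\|^{1/k}$. Then $A_k\cdots A_1\to0$ for every sequence in $\mathcal A$ if and only if $r<1$. For each $r'>r$ there is a vector norm whose induced norm is at most $r'$ on $\mathcal A$. The closure of $\mathcal A$ has the same joint spectral radius.*

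For a bounded set $\mathcal K$ of row vectors, $\operatorname{jsr}(\mathcal K)$ denotes the joint spectral radius of $\{A(K):K\in\mathcal K\}$. The *coefficient set* of (1) is the closure $\mathcal K$ of $K(\mathbb P)$. The model is said to have *margin* $\varepsilon\in(0,1]$ if $\operatorname{jsr}(\mathcal K)\le1-\varepsilon$. By Lemma 2, a model is stable if and only if it has some margin.

For $\mu>0$, let $\Lambda_\mu=\operatorname{diag}(\mu,\mu^2,\dots,\mu^n)$. Since $\Lambda_\mu^{-1}F\Lambda_\mu=F/\mu$ and $\Lambda_\mu^{-1}G=G/\mu$,

$$
A(K\Lambda_\mu)=\mu\Lambda_\mu^{-1}A(K)\Lambda_\mu,\qquad \operatorname{jsr}(\mathcal K\Lambda_\mu)=\mu\operatorname{jsr}(\mathcal K).\tag{3}
$$

This is the classical radial scaling of the roots of a polynomial.

### B. Contractive Polytopes of Small Size

A set $\mathcal K$ is called *$m$-contractive* if there is a $W\in\mathbb R^{n\times m}$ of rank $n$ with $\sup_{K\in\mathcal K}\|A(K)\|_W<1$. Zero columns may be added, so the property persists when $m$ is increased.

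The first step is vertex propagation as in [9], [11]. For an IO model, each vertex needs only two successors, however large $\mathcal K$ is.

**Lemma 3.** *Let $\mathcal K$ be compact, let $\mathcal V_0$ be a finite set spanning $\mathbb R^n$, and let $0<s<1$. Suppose that $\Phi\mathcal V_0\subset s^\ell\operatorname{aco}\mathcal V_0$ for all products $\Phi$ of $\ell$ matrices $A(K)$, $K\in\mathcal K$. Then $\mathcal K$ is $2^\ell|\mathcal V_0|$-contractive.*

*Proof.* For a vector $v$, let $K^+(v)$ and $K^-(v)$ maximize and minimize $Kv$ over $\mathcal K$. Each $A(K)v=Fv-G(Kv)$ lies on the segment between the two points $A(K^\pm(v))v$. Define

$$
\mathcal V_{i+1}=\{s^{-1}A(K^\pm(v))v: v\in\mathcal V_i\},\qquad Q=\operatorname{aco}(\mathcal V_0\cup\dots\cup\mathcal V_{\ell-1}).
$$

By assumption, $\mathcal V_\ell\subset\operatorname{aco}\mathcal V_0\subset Q$. Hence $A(K)Q\subset sQ$ for all $K\in\mathcal K$. The set $Q$ has at most $(2^\ell-1)|\mathcal V_0|$ generators, and they span $\mathbb R^n$. ∎

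The second step bounds the number of vertices needed for a single, strongly stable matrix.

**Lemma 4.** *If all eigenvalues of $H\in\mathbb R^{n\times n}$ have modulus at most $1/2$, then $H^{6n}=\sum_{i<n}\beta_iH^i$ with real $\beta_i$ and $\sum_i|\beta_i|<1$.*

*Proof.* Let $\sum_i\beta_iz^i$ be the remainder of $z^{6n}$ modulo the characteristic polynomial $\prod_i(z-z_i)$ of $H$. It has real coefficients, and the identity follows from the Cayley–Hamilton theorem.

In Newton form, the remainder is $\sum_{k<n}\tau_k\prod_{i\le k}(z-z_i)$. The divided difference $\tau_k$ is the sum of the $\binom{6n}{k}$ monomials of degree $6n-k$ in $z_1,\dots,z_{k+1}$. Using $\sum_{k\le n}\binom{6n}k\le(6e)^n$,

$$
\sum_i|\beta_i|\le\sum_{k<n}\binom{6n}{k}2^{-(6n-k)}\Big(\frac32\Big)^k\le\Big(\frac{18e}{64}\Big)^n<1.\qquad∎
$$

These lemmas are combined with the observation that a product of $\ell$ matrices $A(K)$ differs from a fixed matrix only within a fixed subspace of dimension at most $\ell$.

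**Theorem 5.** *Let $0<\varepsilon\le1$. Every nonempty compact $\mathcal K\subset\mathbb R^{1\times n}$ with $\operatorname{jsr}(\mathcal K)\le1-\varepsilon$ is $m^*(n,\varepsilon)$-contractive, where*

$$
m^*(n,\varepsilon)=\min\Big\{6n\,10^{\lceil2/\varepsilon\rceil},\ \Big\lfloor\Big(6+\frac4{n\varepsilon}\Big)^n\Big\rfloor\Big\}.\tag{4}
$$

*Proof.* By Lemma 2, there is a norm with unit ball $B$ such that $\|A(K)\|\le e^{-\varepsilon}$ on $\mathcal K$.

A standard covering fact is used twice. For a subspace $\mathcal X$ and $0<\delta<1$, a maximal $\delta$-separated subset $\mathcal N$ of $B\cap\mathcal X$ satisfies

$$
|\mathcal N|\le(1+2/\delta)^{\dim\mathcal X},\qquad(1-\delta)(B\cap\mathcal X)\subset\operatorname{aco}\mathcal N.\tag{5}
$$

The first relation follows by comparing volumes. The second follows by iterating $B\cap\mathcal X\subset\mathcal N+\delta(B\cap\mathcal X)$.

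*First bound.* Put $\ell=\lceil2/\varepsilon\rceil$ and $\kappa=e^{-\varepsilon\ell}<1/6$. Fix $A_0=A(K_0)$ with $K_0\in\mathcal K$, and let

$$
\mathcal X=\operatorname{span}\{G,A_0G,\dots,A_0^{\ell-1}G\}.
$$

For a product $\Phi=A_\ell\cdots A_1$ of matrices $A(K)$, $K\in\mathcal K$,

$$
\Phi-A_0^\ell=\sum_{i=1}^{\ell}A_0^{\ell-i}(A_i-A_0)A_{i-1}\cdots A_1 .
$$

The range of $A_i-A_0$ lies in the span of $G$. Thus $\Phi-A_0^\ell$ has its range in $\mathcal X$, and its norm is at most $2\kappa$. Take $\mathcal N$ from (5) with $\delta=1/2$. Then $|\mathcal N|\le5^\ell$ and

$$
(\Phi-A_0^\ell)B\subset2\kappa(B\cap\mathcal X)\subset4\kappa\operatorname{aco}\mathcal N.\tag{6}
$$

Let $H=A_0^\ell/(2\kappa)$, so that $\|H\|\le1/2$, and define

$$
\mathcal V_0=\{H^jv: v\in\mathcal N,\ 0\le j<6n\},\qquad Q_0=\operatorname{aco}\mathcal V_0 .
$$

The span of $\mathcal V_0$ contains $A_0^iG$ for all $i<n$, so it is $\mathbb R^n$. Moreover, $Q_0\subset B$, and $HQ_0\subset Q_0$ by Lemma 4. With (6),

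$$
\Phi Q_0\subset2\kappa HQ_0+4\kappa\operatorname{aco}\mathcal N\subset6\kappa Q_0 .
$$

Since $6\kappa<1$, Lemma 3 applies and gives the size $2^\ell\cdot6n\cdot5^\ell$.

*Second bound.* Take $\mathcal X=\mathbb R^n$ and $\delta=n\varepsilon/(1+n\varepsilon)$ in (5), so that $|\mathcal N|\le(3+2/(n\varepsilon))^n$. Every product $\Phi$ of length $n$ satisfies

$$
\Phi\mathcal N\subset e^{-n\varepsilon}B\subset e^{-n\varepsilon}(1+n\varepsilon)\operatorname{aco}\mathcal N .
$$

The last factor is below one, so Lemma 3 applies with $\ell=n$. ∎

**Remark 6.** Theorem 5 has no counterpart for general state-space models. Consider all orthogonal matrices multiplied by $1-\varepsilon$. An invariant polytope whose farthest vertex has Euclidean norm one contains the ball of radius $1-\varepsilon$. By the usual bound on the measure of spherical caps, it has at least $e^{n(1-\varepsilon)^2/2}$ vertices.

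## IV. Unconstrained Parameterization of All Stable LPV-IO Models

This section constructs the map $T_\theta$ of Contribution C2. An arbitrary polytope is paired with a convex set of coefficients, and the growth rate of the pair is bounded in closed form. The coefficients are then normalized by (3). Dividing a free matrix by a bound on its norm is a familiar device, see, e.g., [14]. The scaling (3) achieves the same effect while preserving the shift structure.

### A. Convex Coefficient Sets from Free Variables

Fix $m\ge1$. With indices $j\in\{1,\dots,n+m\}$ and $\sigma\in\{-1,1\}$, the parameter $\theta$ consists of the unconstrained variables

$$
K_0\in\mathbb R^{1\times n},\qquad U\in\mathbb R^{n\times m},\qquad\alpha_{j\sigma}\in\mathbb R,\qquad Y_{j\sigma}\in\mathbb R^m .
$$

Let $v_j$ be the columns of $V=[I_n\ \ U]$, and define

$$
p_{j\sigma}=A(K_0)v_j-\sigma e^{\alpha_{j\sigma}}G,\qquad h_{j\sigma}=\begin{bmatrix}p_{j\sigma}-UY_{j\sigma}\\ Y_{j\sigma}\end{bmatrix},\tag{7}
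$$

$$
\mu(\theta)=\log\sum_{j,\sigma}\prod_{i=1}^{n+m}2\cosh\big((h_{j\sigma})_i\big),\tag{8}
$$

$$
\mathcal C_\theta=\{K:\ \sigma(K-K_0)v_j<e^{\alpha_{j\sigma}}\text{ for all }j,\sigma\}.\tag{9}
$$

Write $\bar\mu=\max_{j,\sigma}\|h_{j\sigma}\|_1$. From $e^{|t|}<2\cosh t\le2e^{|t|}$, it follows that

$$
\bar\mu<\mu(\theta)\le\bar\mu+c_m,\qquad c_m=(n+m)\log2+\log(2n+2m).\tag{10}
$$

The normalized coefficient set is $\mathcal K_\theta=\mathcal C_\theta\Lambda_{\mu(\theta)}^{-1}$. The next lemma shows that it is always stable, and that the smoothing in (8) excludes no model.

**Lemma 7.** *For every $\theta$, the set $\mathcal K_\theta$ is $(n+m)$-contractive. Conversely, every nonempty compact $m$-contractive set is contained in some $\mathcal K_\theta$.*

*Proof.* Let $K\in\mathcal C_\theta$. By (9), $A(K)v_j=A(K_0)v_j-G(K-K_0)v_j$ lies on the segment between $p_{j,1}$ and $p_{j,-1}$. Since $Vh_{j\sigma}=p_{j\sigma}$, this gives $\|A(K)\|_V\le\bar\mu$. With $\mu=\mu(\theta)$, (3) and (10) yield

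$$
\|A(K\Lambda_\mu^{-1})\|_{\Lambda_\mu V}\le\bar\mu/\mu<1.\tag{11}
$$

Conversely, let $\|A(K)\|_W\le s<1$ on a compact set $\mathcal K$, with $W\in\mathbb R^{n\times m}$. Put

$$
t=\frac{1+c_m}{1-s},\qquad\mathcal K'=\mathcal K\Lambda_t,\qquad U=c\,\Lambda_t^{-1}W,
$$

where $c>0$ is so large that all $e_i$ belong to $\operatorname{aco}U$. Then $\|\cdot\|_V=\|\cdot\|_U$, and (3) gives $\|A(K')\|_V\le st$ on $\mathcal K'$. Pick any $K_0\in\mathcal K'$ and set

$$
e^{\alpha_{j\sigma}}=1+\max_{K'\in\mathcal K'}\sigma(K'-K_0)v_j\ \ge1 .
$$

Then $\mathcal K'\subset\mathcal C_\theta$. For a maximizer $K'$, it holds that $p_{j\sigma}=A(K')v_j-\sigma G$. As $G=v_1$, it follows that $\|p_{j\sigma}\|_V\le st+1$.

Every solution of $Vh=p_{j\sigma}$ has the form in (7). The $Y_{j\sigma}$ can therefore be chosen such that $\bar\mu\le st+1$. By (10), $\mu(\theta)\le st+1+c_m=t$.

Finally, increase $\alpha_{1,1}$ while keeping the other variables fixed. The set $\mathcal C_\theta$ does not shrink, and $\mu(\theta)$ varies continuously and tends to infinity. At some value, $\mu(\theta)=t$, and then $\mathcal K=\mathcal K'\Lambda_t^{-1}\subset\mathcal K_\theta$. ∎

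### B. Unconstrained Reparameterization of the Coefficient Functions

It remains to map the whole space onto $\mathcal K_\theta$. For $Z\in\mathbb R^{1\times n}$, define

$$
\psi_\theta(Z)=\log\sum_{j,\sigma}\exp\big(\sigma e^{-\alpha_{j\sigma}}Zv_j\big),\qquad
T_\theta(Z)=\Big(K_0+\frac{Z}{\psi_\theta(Z)}\Big)\Lambda_{\mu(\theta)}^{-1}.\tag{12}
$$

**Lemma 8.** *The map $(\theta,Z)\mapsto T_\theta(Z)$ is real analytic. Each $T_\theta$ is a bijection from $\mathbb R^{1\times n}$ onto $\mathcal K_\theta$ with an analytic inverse.*

*Proof.* Write $\psi=\psi_\theta$ and $g(Z)=\max_{j,\sigma}\sigma e^{-\alpha_{j\sigma}}Zv_j$. Then $\psi>g\ge0$, which together with $\mu(\theta)>0$ gives analyticity. Furthermore, $g(Z)>0$ for $Z\ne0$, and $\mathcal C_\theta=K_0+\{g<1\}$.

The numbers $\pi_{j\sigma}=\exp(\sigma e^{-\alpha_{j\sigma}}Zv_j-\psi(Z))$ lie in $(0,1)$ and sum to one. Differentiation gives

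$$
\chi(Z):=\psi(Z)-Z\nabla\psi(Z)=-\sum_{j,\sigma}\pi_{j\sigma}\log\pi_{j\sigma}>0 .
$$

For $Z\neq0$, the function $t\mapsto t/\psi(tZ)$ has derivative $\chi(tZ)/\psi(tZ)^2>0$. It maps $[0,\infty)$ onto $[0,1/g(Z))$. Hence $Z\mapsto Z/\psi(Z)$ is a bijection onto $\{g<1\}$. Its Jacobian determinant is $\chi/\psi^{n+1}>0$, so its inverse is analytic. ∎

The main result can now be stated.

**Theorem 9.** *The scalar LPV-IO model (1) is stable if and only if there exist $m$, $\theta$ and a function $Z:\mathbb P\to\mathbb R^{1\times n}$ such that $K(\rho)=T_\theta(Z(\rho))$, with $T_\theta$ given by (7), (8) and (12). More precisely:*

1. *For every $m$, every $\theta$ and every function $Z$, bounded or not, the model is uniformly exponentially stable. The norm in (11) is a Lyapunov function.*
2. *Every model whose coefficient set is $m$-contractive is obtained at size $m$, with a bounded $Z$ that is an analytic function of $K(\rho)$.*
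3. *Every model with margin $\varepsilon$ is obtained in this way at each size $m\ge m^*(n,\varepsilon)$.*

*Proof.* Item 1 follows from Lemma 8 and (11). For item 2, take $\theta$ from Lemma 7 and put $Z(\rho)=T_\theta^{-1}(K(\rho))$. This function is bounded, because the coefficient set is a compact subset of $\mathcal K_\theta$. Item 3 follows from item 2 and Theorem 5. Every stable model has a margin, which proves the equivalence. ∎

Theorem 9 replaces "quadratically stable" in the main theorem of [3] by "stable". The representation is exact, and the free function still has $n$ components. No Riccati equation or inner optimization problem has to be solved.

The parameter $\theta$ has $n+nm+2(n+m)(m+1)$ entries. Once $\mu(\theta)$ is known, one evaluation of $T_\theta$ takes $O(n(n+m))$ operations. At a fixed margin and $m=m^*$, both numbers are $O(n^2)$. The constants in (4) are large worst-case values, but item 1 holds for any $m$ that the user selects.

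## V. A Lower Bound on the Size of Any Parameterization

This section shows that the growth of (4) as $\varepsilon\to0$ cannot be avoided by using other Lyapunov functions or other maps in (2), which is Contribution C3. The relevant quantity is

$$
\mathcal E(n,\varepsilon)=\Big(1+\frac1{n\varepsilon}\Big)^n\le e^{1/\varepsilon}.
$$

If $n\varepsilon\le1$, then $6+4/(n\varepsilon)\le(1+1/(n\varepsilon))^4$. If $n\varepsilon\ge1$, then $\mathcal E\ge2^{1/\varepsilon}$, while $10^{\lceil2/\varepsilon\rceil}\le2^{10/\varepsilon}$. In both cases,

$$
m^*(n,\varepsilon)\le6n\,\mathcal E(n,\varepsilon)^{10}.\tag{13}
$$

**Definition 10.** A family of subsets of $\mathbb R^{1\times n}$ is an *$\varepsilon$-cover* if every finite subset of every member has $\operatorname{jsr}<1$, and every finite set with $\operatorname{jsr}\le1-\varepsilon$ lies in some member.

Consider any parameterization of the form (2), with $\theta$ and $Z$ of any dimension. Suppose that, for all finite scheduling sets, it generates only stable models and generates all models with margin $\varepsilon$. Then the ranges of its maps form an $\varepsilon$-cover.

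The size of a cover is measured by its Vapnik–Chervonenkis (VC) dimension. This is the largest cardinality of a finite set all of whose subsets arise as intersections with members. Unlike the number of real parameters, it cannot be reduced by encoding several numbers in one.

### A. A Family of Test Models

Let $d\ge1$, let $q$ be a positive multiple of $64$, and put

$$
L=dq,\qquad\gamma=\frac1{64q^2},\qquad\lambda=2^{-1/L}.
$$

Let $\Omega$ consist of the $(2q)^d$ sequences

$$
f(k)=\sin\frac{\pi(\varphi_k+1/2)}q,\qquad\varphi:\mathbb Z\to\mathbb Z/2q\mathbb Z,\quad\varphi_{k+d}=\varphi_k+1 .
$$

Each $f$ interleaves $d$ sinusoids with free phases $\varphi_1,\dots,\varphi_d$, and $f(k+L)=-f(k)$. The set $\Omega$ is invariant under negation and under the shifts $f^{(t)}=f(\cdot+t)$. Within one residue class modulo $d$, any $q$ consecutive signs of $f$ determine the phase.

Define $c^f_j=\lambda^jf(-j)/N_f$ for $j\ge1$, where $N_f>0$ is chosen such that $\sum_j|c_j^f|=1$. Call $J\subset\mathbb Z$ *thin* if every $L$ consecutive integers contain at most $L/64$ elements of $J$. Then, for all $i\ge1$, all $k$ and all thin $J$,

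$$
\sum_{(i-1)L<j\le iL}|c^f_j|=2^{-i},\qquad\min_{j\le2L}|c_j^f|\ge\frac1{8qL},\qquad\sum_{j:\,k-j\in J}|c^f_j|\le\frac1{16}.\tag{14}
$$

The first relation follows from $c^f_{j+L}=-c^f_j/2$. Next, $1/q\le|f|\le1$, and $f^2$ sums to $L/2$ over any $L$ consecutive integers. Hence $L/2\le N_f\le2L$, which gives the second relation. It also gives $|c^f_j|\le2^{2-i}/L$ on the $i$-th block, and thus the third.

These sequences are realized by models of order $2d$. Let $A_0=A(K^0)$ have the characteristic polynomial

$$
z^{2d}-2\cos(\pi/q)\lambda^dz^d+\lambda^{2d},
$$

whose roots have modulus $\lambda<1$. Each $c^f$ satisfies the corresponding linear recursion. By controllability and the Cayley–Hamilton theorem, there is a unique row $\Delta^f$ with $\Delta^fA_0^{j-1}G=c^f_j$ for all $j\ge1$. Note that $\Delta^{-f}=-\Delta^f$. For $\Sigma\subset\Omega$, define

$$
\mathcal K(\Sigma)=\{K^0-\Delta^f:f\in\Omega\}\cup\{K^0\pm(1+\gamma)\Delta^f:f\in\Sigma\}.
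$$

A bounded sequence $(w_k)_{k<0}$ defines the initial state $x_0=\sum_{j\ge1}A_0^{j-1}Gw_{-j}$. Every initial state arises from a finitely supported such sequence. Under the coefficients $K^0-g_k\Delta^{f_k}$, with $g_k\in\{1,1+\gamma\}$, the trajectory for $k\ge0$ is

$$
x_k=\sum_{j\ge1}A_0^{j-1}Gw_{k-j},\qquad w_k=g_k\Delta^{f_k}x_k=g_k\sum_{j\ge1}c_j^{f_k}w_{k-j}.\tag{15}
$$

### B. Dense and Sparse Coefficient Sets

The larger gain $1+\gamma$ contributes to growth only when the recent signs of $w$ match an element of $\pm\Sigma$. For a large $\Sigma$, this can be arranged at almost every step.

**Lemma 11.** *If $|\Sigma|\ge\frac{63}{64}|\Omega|$, then $\operatorname{jsr}(\mathcal K(\Sigma))\ge R_+:=(1+\gamma/4)^{1/L}$.*

*Proof.* It may be assumed that $\Sigma=-\Sigma$. For each $f$, the set $J=\{k:f^{(k)}\notin\Sigma\}$ is then $L$-periodic. Averaging over $f\in\Omega$ shows that $J$ is thin for some $f$.

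For this $f$, put $\sigma_k=\operatorname{sign}f(k)$ and $f_k=\sigma_kf^{(k)}$. Put $g_k=1$ on $J$ and $g_k=1+\gamma$ elsewhere. These choices give coefficients in $\mathcal K(\Sigma)$, and (15) becomes

$$
\sigma_kw_k=g_k\sum_{j\ge1}|c_j^{f_k}|\,\sigma_{k-j}w_{k-j}.
$$

Start from $\sigma_kw_k=g_kR_+^k$ for $k<0$. By (14),

$$
\sum_{j}|c_j^{f_k}|g_{k-j}R_+^{-j}\ge(1+\gamma)\sum_{i\ge1}(2R_+^L)^{-i}-\frac\gamma{16}=\frac{1+\gamma}{1+\gamma/2}-\frac\gamma{16}\ge1 .
$$

Induction gives $\sigma_kw_k\ge g_kR_+^k$ for all $k$. Since $|w_k|$ is at most a constant times $\|x_k\|_2$, the claim follows. ∎

For a suitable small $\Sigma$, matches are rare. Call $f,f'\in\Omega$ *close* if $\varphi_i\equiv\varphi_i'\pmod q$ for more than $d/2$ indices $i\in\{1,\dots,d\}$. This relation is unaffected by negating $f$ or $f'$. Call $\Sigma$ *sparse* if $f^{(t)}$ and $f'$ are not close for any $f,f'\in\Sigma$, equal or not, and any $1\le t\le63$.

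**Lemma 12.** *If $\Sigma$ is sparse, then $\operatorname{jsr}(\mathcal K(\Sigma))\le R_-:=(1-\gamma/8)^{-1/L}$.*

*Proof.* Write $R=R_-$. Scale the initial state such that $|w_k|\le R^k$ for $k<0$, and take any sequence of coefficients in $\mathcal K(\Sigma)$. Call $k$ a *peak* if $|w_k|>R^k$. It is shown by induction that $|w_k|\le(1+\gamma)R^k$ and that peaks are at least $64$ steps apart.

Suppose this holds before time $k$. The earlier peaks form a thin set, so (14) gives

$$
R^{-k}\sum_j|c_j^{f_k}||w_{k-j}|\le\frac12+\frac12R^{-L}+\frac\gamma{16}=1 .
$$

Thus $|w_k|\le g_kR^k\le(1+\gamma)R^k$.

If $k$ is a peak, then $g_k=1+\gamma$, and $f'=\operatorname{sign}(w_k)f_k$ belongs to $\Sigma\cup-\Sigma$. Let $D=\{j:c_j^{f'}w_{k-j}\le0\}$. Then

$$
1<R^{-k}|w_k|\le(1+\gamma)^2\Big(1-\sum_{j\in D}|c_j^{f'}|\Big),
$$

so $\sum_{j\in D}|c^{f'}_j|<2\gamma$. By (14), the sign of $w_{k-j}$ differs from that of $f'(-j)$ for fewer than $16\gamma qL=d/4$ indices $j\le2L$.

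Suppose that $k-t$ is also a peak, with $1\le t\le63$. The same argument at time $k-t$ gives an $f\in\Sigma\cup-\Sigma$ such that the sign of $w_{k-j}$ differs from that of $f^{(t)}(-j)$ for fewer than $d/4$ indices $t<j\le t+2L$. Therefore the signs of $f'(-j)$ and $f^{(t)}(-j)$ differ for fewer than $d/2$ indices $L<j\le2L$.

This range contains $q$ consecutive elements of each residue class modulo $d$. The phases of $f'$ and $f^{(t)}$ thus agree in more than $d/2$ classes, which contradicts sparsity. The induction is complete.

By (15), $\|x_k\|_2\le CR^k$, with $C$ independent of the coefficient sequence. Applying this to a basis of initial states proves the lemma. ∎

### C. Complexity of Stable Covers

After a scaling by (3), a cover has to contain every sparse set and may not contain any dense one. This forces it to have many members.

**Theorem 13.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$. Every $\varepsilon$-cover has VC dimension at least $\mathcal E(n,\varepsilon)^c$. The sets $\mathcal K_\theta$ of size $m^*(n,\varepsilon)$ form an $\varepsilon$-cover with VC dimension at most $(n\,\mathcal E(n,\varepsilon))^C$.*

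*Proof.* The sets $\mathcal K_\theta$ form a cover by Theorem 5 and Lemma 7. Each is an intersection of $N=2(n+m^*)$ open half-spaces. Such intersections have VC dimension at most $2(n+1)N\log_2(3N)$ [15], so the upper bound follows from (13). The lower bound is proved in three steps.

*Step 1: random sets are sparse.* Let $\Sigma$ consist of $M=\lfloor(q/16)^{d/8}/12\rfloor$ independent uniform draws from $\Omega$. Fix $1\le t\le63$. For two different draws $f,f'$, the probability that $f^{(t)}$ and $f'$ are close is at most $2^dq^{-d/2}$.

Now compare $f^{(t)}$ with $f$ itself. If $d$ divides $t$, they are never close, since $\varphi_{i+t}-\varphi_i=t/d\not\equiv0\pmod q$. Otherwise, the $d$ congruences $\varphi_{i+t}\equiv\varphi_i$ are the edges of disjoint cycles of length at least two on the residue classes modulo $d$. Any set of more than $d/2$ edges contains a forest with more than $d/4$ edges. The congruences of a forest are independent, and each has probability $1/q$. The probability of being close is therefore at most $2^dq^{-d/4}=(16/q)^{d/4}$.

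Consequently, $\Sigma$ fails to be sparse with probability at most $63M^2(16/q)^{d/4}<1/2$.

*Step 2: counting intersections.* Suppose that

$$
2d\le n,\qquad1024\,dq^3\varepsilon\le1.\tag{16}
$$

Let $\hat{\mathcal K}(\Sigma)$ be $\mathcal K(\Sigma)\Lambda_{R_+}^{-1}$, padded with zeros to order $n$. Padding leaves the difference equation and the joint spectral radius unchanged. By (16),

$$
(R_-/R_+)^L\le1-\gamma/16\le1-L\varepsilon\le(1-\varepsilon)^L .
$$

By (3) and Lemma 12, $\hat{\mathcal K}(\Sigma)$ therefore lies in a member of the cover whenever $\Sigma$ is sparse.

Let $X=\hat{\mathcal K}(\Omega)$, so that $|X|\le2(2q)^d$. For a member $\mathcal C$ containing $\hat{\mathcal K}(\emptyset)$, let $\Sigma_{\mathcal C}$ be the largest set with $\hat{\mathcal K}(\Sigma_{\mathcal C})\subset\mathcal C$. It depends only on $\mathcal C\cap X$. By (3) and Lemma 11, $|\Sigma_{\mathcal C}|<\frac{63}{64}|\Omega|$. The random set of Step 1 thus lies in a given $\Sigma_{\mathcal C}$ with probability at most $e^{-M/64}$.

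It follows that there are at least $\frac12e^{M/64}$ different sets $\mathcal C\cap X$. By Sauer's lemma [16], a family of VC dimension $\mathrm{vc}$ has at most $(|X|+1)^{\mathrm{vc}}$ intersections with $X$. Hence

$$
\mathrm{vc}\ge\frac{M/64-\log2}{\log(2(2q)^d+1)}\ge q^{d/10}\qquad\text{for }q\ge q_0,\tag{17}
$$

where $q_0$ is an absolute constant, taken to be a multiple of $64$. For the last inequality, note that $q\ge16^9$ implies $M\ge(q^d)^{1/9}/12-1$, while the denominator is at most $3\log(q^d)$.

*Step 3: choice of $d$ and $q$.* Put $\varepsilon_0=1/(1024q_0^3)$ and $d=\min\{\lfloor n/2\rfloor,\lfloor\varepsilon_0/\varepsilon\rfloor\}\ge1$. Let $q\ge q_0$ be the largest multiple of $64$ that satisfies (16).

If $d=\lfloor\varepsilon_0/\varepsilon\rfloor$, then $\log\mathcal E\le1/\varepsilon\le(2/\varepsilon_0)\,d\log q$. Otherwise, $d=\lfloor n/2\rfloor\ge n/3$. Maximality of $q$ gives $1+1/(n\varepsilon)\le1+8192q^3\le q^6$, so $\log\mathcal E\le18\,d\log q$. In both cases, (17) yields $\mathrm{vc}\ge\mathcal E^c$ for an absolute $c>0$. ∎

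The optimal size is thus polynomial in $1/\varepsilon$ at a fixed order, and it becomes exponential in $1/\varepsilon$ once $n\ge1/\varepsilon$. Beyond that point, a higher order costs only a polynomial factor. In addition, the size index in Theorem 9 cannot be dispensed with.

**Corollary 14.** *Let $n\ge2$. Let $(\theta,Z)\mapsto T_\theta(Z)$ have arguments of fixed finite dimension and be definable in the real field with exponentiation. Then (2) cannot generate exactly the stable models of order $n$ for all finite scheduling sets.*

*Proof.* This structure is o-minimal [17], so the definable family of ranges has finite VC dimension [18]. That family would be an $\varepsilon$-cover for all $\varepsilon$, whereas $\mathcal E(n,\varepsilon)\to\infty$ as $\varepsilon\to0$. ∎

The corollary applies to all maps composed of arithmetic operations, maxima, $\exp$, $\log$, Cholesky factorizations and solutions of algebraic Riccati equations. Related qualitative obstructions for unstructured matrices are discussed in [13], among them Kozyakin's theorem that the stable pairs do not form a semialgebraic set.

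## VI. Multivariable and Dissipative Models

In this section, $y_k\in\mathbb R^{n_y}$ and $u_k\in\mathbb R^{n_u}$. The normalization of Section IV is applied to the entire system matrix, which gives Contribution C4.

### A. Dissipativity as a Norm Bound

Let $\xi_k=(y_{k-1},\dots,y_{k-n},u_{k-1},\dots,u_{k-n_b+1})\in\mathbb R^\nu$ and

$$
\Theta=[-a_1\ \cdots\ -a_n\ \ b_1\ \cdots\ b_{n_b-1}\ \ b_0].
$$

The map $(\xi_k,u_k)\mapsto(\xi_{k+1},y_k)$ has the form $\mathcal M(\Theta)=\hat F+\hat G\Theta$, with constant $\hat F$ and constant, injective $\hat G$. Pairs are normed by $\|(\xi,u)\|_W^2=\|\xi\|_W^2+\|u\|_2^2$, and likewise for $(\xi,y)$.

Let $\Theta^{[\mu]}$ be obtained by replacing $a_i$ with $\mu^ia_i$ and $b_i$ with $\mu^{i+1}b_i$. Let the diagonal matrix $\Gamma_\mu$ multiply the block $y_{k-i}$ of $\xi_k$ by $\mu^{i-1}$ and the block $u_{k-i}$ by $\mu^i$. Comparing blocks gives

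$$
\mathcal M(\Theta^{[\mu]})=\mu\operatorname{diag}(\Gamma_\mu,I)^{-1}\mathcal M(\Theta)\operatorname{diag}(\Gamma_\mu,I).\tag{18}
$$

The $\ell_2$ gain is taken from zero initial state and over all scheduling signals. The model is *strictly dissipative* for a supply rate $\omega$ if there exist $\delta,C>0$ and a function $S$ with $0\le S(\xi)\le C\|\xi\|_2^2$ such that, for all $\xi_k,u_k,\rho_k$,

$$
S(\xi_{k+1})-S(\xi_k)\le\omega(u_k,y_k)-\delta\|(\xi_k,u_k,y_k)\|_2^2.\tag{19}
$$

The function $S$ need not be quadratic. The next lemma is an instance of the available storage argument of Willems [19].

**Lemma 15.** *The following are equivalent:*

- *(a) The model is stable and has $\ell_2$ gain below one.*
- *(b) $\sup_\rho\|\mathcal M(\Theta(\rho))\|_W<1$ for some $W$ of full row rank.*
- *(c) The model is strictly dissipative for $\omega=\|u\|_2^2-\|y\|_2^2$.*

*Proof.* (b) ⇒ (c) follows with $S=\|\cdot\|_W^2$, and (c) ⇒ (a) follows by summing (19).

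(a) ⇒ (b): By Lemma 2, the state decays exponentially, uniformly in the scheduling. Hence there are $\delta>0$ and $\beta<1$ such that the gain from $u$ to $(y,\sqrt\delta\,\xi)$ is below $\beta$. Define

$$
S(\xi_0)=\sup_{\rho}\ \sup_{u\in\ell_2}\ \sum_{k\ge0}\big(\|y_k\|_2^2+\delta\|\xi_k\|_2^2-\beta^2\|u_k\|_2^2\big).
$$

For a fixed scheduling signal, the sum is a quadratic form in $(\xi_0,u)$. It is bounded, and it is strongly concave in $u$, both uniformly in the scheduling. The inner supremum is therefore a quadratic form in $\xi_0$ between $\delta\|\xi_0\|_2^2$ and $C\|\xi_0\|_2^2$, with a common $C$. Thus $\sqrt S$ is a norm. Separating the first step gives

$$
S(\xi_1)+\|y_0\|_2^2\le(1-\delta/C)S(\xi_0)+\beta^2\|u_0\|_2^2 .
$$

A sufficiently accurate polytopic approximation of the norm $\sqrt S$ gives (b). ∎

### B. Unconstrained Reparameterization

For each $m\ge1$, fix a finite set $\mathcal W_m\subset\mathbb R\times\mathbb R^{n_u}$ whose convex hull contains the Euclidean unit ball and whose points have norm at most $1+1/m$. The parameter $\theta$ now consists of the free variables

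$$
\Theta_0\in\mathbb R^{n_y\times(\nu+n_u)},\quad\eta\in\mathbb R,\quad U\in\mathbb R^{\nu\times m},\quad d_{jl}\in\mathbb R^{n_y}\ (l\le m),\quad Y_{jl}\in\mathbb R^m\ (l\le m+2n_y).
$$

The index $j$ enumerates the test vectors $\zeta_j=(\tau v,u)$, where $v$ is a column of $V=[e^\eta I\ \ U]$ and $(\tau,u)\in\mathcal W_m$.

The test vectors satisfy $\|\zeta_j\|_V\le1+1/m$, and their convex hull contains the unit ball. Indeed, a pair $(\xi,u)$ in that ball is a convex combination of pairs $(\pm\|\xi\|_Vv,u)$, and $(\pm\|\xi\|_V,u)\in\operatorname{conv}\mathcal W_m$.

For $l>m$, let $d_{jl}$ run through the $2n_y$ points $\pm e^\eta e_i$. The polytope $\mathcal D_j=\operatorname{conv}_l\{d_{jl}\}$ has the origin in its interior. Let $g_j(y)=\inf\{t>0:y\in t\mathcal D_j\}$ be its piecewise linear gauge. Define

$$
(\xi_{jl},y_{jl})=\mathcal M(\Theta_0)\zeta_j+\hat Gd_{jl},
$$

$$
\mu=1+\max_{j,l}\Big[\big(e^{-\eta}\|\xi_{jl}-UY_{jl}\|_1+\|Y_{jl}\|_1\big)^2+\|y_{jl}\|_2^2\Big]^{1/2},
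$$

$$
g(Z)=\max_jg_j(Z\zeta_j),\qquad\hat T_\theta(Z)=\Big(\Theta_0+\frac Z{1+g(Z)}\Big)^{[1/\mu]}.\tag{20}
$$

**Theorem 16.** *The multivariable model (1) is stable and has $\ell_2$ gain below one if and only if $\Theta(\rho)=\hat T_\theta(Z(\rho))$ for some $m$, some $\theta$ and some function $Z:\mathbb P\to\mathbb R^{n_y\times(\nu+n_u)}$.*

*Proof.* The map $Z\mapsto\Delta=Z/(1+g(Z))$ is a homeomorphism onto $\{g<1\}$, with inverse $\Delta\mapsto\Delta/(1-g(\Delta))$.

(⇐) Since $\Delta\zeta_j\in\mathcal D_j$, the vector $\mathcal M(\Theta_0+\Delta)\zeta_j$ is a convex combination of the pairs $(\xi_{jl},y_{jl})$. These have $V$-norm at most $\mu-1$, so $\|\mathcal M(\Theta_0+\Delta)\|_V\le\mu-1$. By (18),

$$
\|\mathcal M(\hat T_\theta(Z))\|_{\Gamma_\mu V}\le1-1/\mu .
$$

The coefficients are therefore bounded, and Lemma 15 applies.

(⇒) Let $\mathcal T$ be the closure of $\Theta(\mathbb P)$. By Lemma 15, $\|\mathcal M\|_W\le s<1$ on $\mathcal T$. Choose $s'\in(s,1)$, $t=2/(1-s')$ and $\Theta_0\in\mathcal T^{[t]}$. Let $U$ be $\Gamma_t^{-1}W$ padded with zero columns, with $m$ so large that $(1+1/m)s\le s'$.

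Measure distances in $\mathbb R^{n_y}$ by the norm $\|\hat G\,\cdot\|_U$. Choose $\eta$ so negative that $\|\cdot\|_V=\|\cdot\|_U$ and that the points $\pm e^\eta e_i$ are within distance one of the origin. By (18),

$$
\|\mathcal M(\Theta')\zeta_j\|_V\le s't\qquad\text{for all }\Theta'\in\mathcal T^{[t]}\text{ and all }j .
$$

Fix a lattice in $\mathbb R^{n_y}$ so fine that every point is interior to the convex hull of the lattice points within distance one of it. The sets $\mathcal R_j=(\mathcal T^{[t]}-\Theta_0)\zeta_j$ contain the origin and are bounded uniformly in $j$ and $m$. For large $m$, the vectors $d_{j1},\dots,d_{jm}$ can therefore list, with repetition, exactly the lattice points within distance one of $\mathcal R_j$. Then $g<1$ on $\mathcal T^{[t]}-\Theta_0$.

Every $d_{jl}$ is within distance one of $\mathcal R_j$, so $\|(\xi_{jl},y_{jl})\|_V\le s't+1$. Choosing each $Y_{jl}$ to attain $\|\xi_{jl}\|_V$ gives $\mu\le s't+2=t$. Now increase one entry of $Y_{11}$ until $\mu=t$, which leaves $g$ unchanged. Then $\mathcal T$ lies in the range of $\hat T_\theta$. ∎

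Other gain levels are obtained by scaling the $b_i$. Stability alone and more general supply rates are covered by the following corollary.

**Corollary 17.**

1. *The coefficients $a_i$ generated by (20), combined with arbitrary bounded $b_i$, give exactly the stable multivariable models.*
2. *Let $n_b=n+1$ and $\omega(u,y)=\|\tilde u\|_2^2-\|\tilde y\|_2^2$, where $(\tilde u,\tilde y)=\Pi(u,y)$ with $\Pi$ invertible and $\tilde u\in\mathbb R^{n_u}$. Assume that $\omega(0,y)\le0$ for all $y$. Applying (20) in the variables $(\tilde u,\tilde y)$ and solving for $y_k$ gives exactly the models that are strictly dissipative for $\omega$.*

*Proof.* Item 1 holds because stability does not depend on the $b_i$, and a stable model with all $b_i=0$ has gain zero.

For item 2, regard (1) as $n_y$ linear equations in the current and $n$ past signal values. The matrix $\Pi$ changes $\xi$ by a constant invertible map, so (19) is preserved up to the values of $\delta$ and $C$. Inequality (19) implies

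$$
\delta\|(u,y)\|_2^2\le C\|\xi\|_2^2+\omega(u,y).
$$

Moreover, $\omega\le\|\tilde u\|_2^2$, and $\omega\le C'\|u\|_2\|(u,y)\|_2$ because $\omega(0,y)\le0$. Hence $\|(u,y)\|_2$ is bounded by a constant multiple of $\|\xi\|_2+\|u\|_2$, and also of $\|\xi\|_2+\|\tilde u\|_2$, uniformly in $\rho$. The equations can therefore be solved uniquely, with bounded coefficients, both for $y_k$ and for $\tilde y_k$. Lemma 15 and Theorem 16 complete the proof. ∎

Passivity corresponds to $\tilde u=(u+y)/2$ and $\tilde y=(u-y)/2$. For the supply rates of item 2, the corollary removes the restriction to quadratic storage functions in [5].

## VII. Example: A Scheduled Delay

The gap between Theorem 9 and the QS parameterizations is illustrated by

$$
y_k=\sigma_k\lambda^{i_k}y_{k-i_k}+u_k,\qquad\rho_k=(\sigma_k,i_k)\in\{-1,1\}\times\{1,\dots,n\},\tag{21}
$$

with $0<\lambda<1$. Its coefficient set is $\{\pm e_i^\top\}\Lambda_\lambda$. The matrices $A(\pm e_i^\top)$ have $\infty$-norm one, and $A(-e_1^\top)$ has the eigenvalue one. By (3), the joint spectral radius of (21) is $\lambda$, and a box is contractive. For $n=2$, the model is therefore represented at size $m=2$ for every $\lambda<1$.

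Now suppose that (21) is QS, or that its coefficients are a limit of those of QS models of order $n$. Normalize the Lyapunov matrices to unit trace and pass to a subsequence. This gives a $P\succeq0$ with unit trace and $P\succeq A^\top PA$ for all $A=F\pm\lambda^iGe_i^\top$. Averaging over the sign and taking the $(i,i)$ entry yields

$$
P_{ii}\ge P_{i+1,i+1}+\lambda^{2i}P_{11},\qquad P_{n+1,n+1}:=0 .
$$

The diagonal of $P$ is nonincreasing, so $P_{11}>0$. Summing over $i$ gives $\sum_{i=1}^n\lambda^{2i}\le1$, which fails for $\lambda\ge0.8$ and every $n\ge2$. The coefficients of any QS estimate of this order thus stay a positive distance from the true ones, regardless of the amount of data.

## VIII. Conclusion

An unconstrained parameterization has been given for all LPV-IO models with bounded static coefficient functions that are stable under arbitrary scheduling. For a scalar output, it is analytic and in closed form, and it needs $O(n^2)$ parameters at a fixed stability margin. For $n\ge2$ and small margins, its VC dimension is optimal up to a constant in the exponent and a polynomial in the order. A continuous variant covers multivariable models, gain bounds and passivity without requiring a quadratic certificate.

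The constants in the size bounds have not been optimized, and the numerical behavior in identification has not been examined. Size bounds for the multivariable and dissipative cases, and scheduling with bounded rate of variation, are left for future work.
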